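# The exact risk of learning from many trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

We compute the risk of linear regression from $m$ independent trajectories of dependent $n$-dimensional covariates, for each individual process and with the exact leading constant. The risk is determined by one matrix fixed-point equation in the law of a single trajectory. The dependence within a trajectory can be arbitrary, and the only distributional assumption is a fourth-moment bound, which can be checked on the marginals. The formula holds once $m\gg\sqrt n\log^2 n$, provided its solution is well conditioned, as it always is when $m\gtrsim n$. The threshold $\sqrt n$ is optimal. We deduce a necessary and sufficient condition for dependence to be free of cost. We also find the bias and variance of least squares for arbitrary responses, which covers system identification and misspecified models. For Gaussian processes we remove the conditioning requirement, and for stationary ones we lower the threshold to $m\gg\log n$.

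## 1 Introduction

Data in control, forecasting and sequence modeling often arrive as a batch of independent recordings, each strongly dependent within itself. A basic question is how much such a dataset is worth.

Tu, Frostig and Soltanolkotabi [1] studied this question for linear regression from $m$ trajectories of length $T$ in dimension $n$. Under a small-ball condition and with $m\gtrsim n$, they showed that the worst-case risk has the order $n/(mT)$ of independent data. With fewer trajectories, a random walk forces the larger order $n^2/(m^2T)$. They closed by asking which processes behave like independent data, when dependence must cost something, and what happens beyond the well-specified model.

Worst-case rates cannot settle these questions, since the answers depend on the process. For example, the systems $x_t=Ax_{t-1}+w_t$ with $A$ the identity and with $A$ a cyclic shift have the same marginals, and neither mixes. We will see that the second attains the independent-data risk from about $\log(nT)+n/T$ trajectories, while the first needs about $n$.

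This paper computes the risk process by process. Let $X\in\mathbb R^{T\times n}$ hold the covariates of one trajectory as rows, and let $\Gamma_T=\mathbb E[X^\top X]/T$. Classical asymptotics assigns the dataset the information matrix $mT\Gamma_T$. We show that the correct matrix is the largest solution of
$$
G=m\,\mathbb E\big[X^\top(I+XG^{-1}X^\top)^{-1}X\big].\tag{1.1}
$$
The middle factor discounts directions in which one trajectory carries more information than the dataset typically does. In the summary statements below, an event of vanishing probability is discarded; Section 3 gives conditions under which it can be kept.

**Theorem 1.1** (informal; any process). *Suppose that the covariates have comparable fourth and second moments, that $m\gg\sqrt n\log^2n$, and that $G\gtrsim mT\Gamma_T$. The last condition is automatic if $m\gtrsim n$. Under independent Gaussian observation noise of unit variance, the minimax risk per output for a test covariance $\Gamma'$ is $(1+o(1))\operatorname{tr}(\Gamma'G^{-1})$. The conclusion can fail at $m\asymp\sqrt n$.*

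The process need not be linear, Markov, stationary or mixing, and $T$ is arbitrary. In this generality the risk is not a function of second moments (Example 4.5), so the theorem is not a reduction to Gaussian data.

**Theorem 1.2** (informal; any responses). *Under the same conditions, and for any joint law of covariates and responses with fourth moments, the risk of least squares is a squared bias plus a variance. Both are given by explicit linear equations once $G$ is known.*

In system identification with $m\asymp n$, the bias can be as large as the whole risk predicted by the central limit theorem (Example 5.4).

With few trajectories, $G$ can be far smaller than $mT\Gamma_T$. For Gaussian processes we cover this case as well, using the variant of (1.1) in which $XG^{-1}X^\top$ is replaced by its mean.

**Theorem 1.3** (informal; Gaussian processes). *For every centered Gaussian process, once $m\gg\sqrt n\log n$, the minimax risk lies between the values of the formula at $(1\pm o(1))m$ trajectories. For stationary processes, $m\gg\log n$ suffices.*

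This includes every controllable linear dynamical system (LDS) with Gaussian noise, whatever its spectral radius or Jordan form.

## 2 Related work

The closest work is [1], whose model we adopt. It builds on the small-ball analysis of Simchowitz et al. [2] and on Mourtada's identification of the minimax risk with an expected inverse Gram matrix [3]. Zhou and Tu [4] match the central-limit variance in linear system identification up to constant factors, for stable systems or for $m\gtrsim n$. Shekhtman et al. [5] obtain nearly instance-optimal rates for likelihood models, and Ziemann et al. [6] treat misspecified regression under mixing. These are upper bounds of the central-limit order. Our results are two-sided, and they describe the regime in which the central-limit value is no longer correct.

**Exact risk in high dimensions.** Sharp formulas for independent examples are well established [7, 8]. The underlying random matrix results typically assume independent coordinates, concentration of quadratic forms, or an elliptical law [9, 10, 11]. Formulas for temporally dependent data with linear structure appear in [12, 13]. Under fourth moments alone, lower bounds on the sample covariance are known [14]. We know of no earlier proof of (1.1) at this level of generality, even for $T=1$.

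**Random matrix methods.** Equation (1.1) has the form of Soven's coherent potential approximation [15], a heuristic from the physics of disordered media. Its summand is the parallel sum [16] of $X^\top X$ and $G$. The Gaussian variant is a matrix Dyson equation [17].

Bandeira, Boedihardjo and van Handel [18] showed that Gaussian matrices follow such equations when their "crossing" terms are small. That principle guides both of our proofs. Their resolvent bounds are additive, and the non-Gaussian extension [19] requires small summands, whereas a single $X^\top X$ here can exceed $G$ in some directions. Raising and lowering operators are used to prove matrix concentration inequalities in [20]. We use them to construct approximate inverses, after a normalization in the spirit of operator scaling [21].

## 3 Problem formulation

**Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. For random vectors or matrices, $\|u\|^2=\mathbb E|u|^2$, and $\langle\cdot,\cdot\rangle$ is the corresponding inner product. We abbreviate $\mathbb E[u\mathbf 1_{\mathcal A}]$ to $\mathbb E[u;\mathcal A]$. The letter $C$ denotes universal constants.

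**Regression model.** We observe $m$ independent copies $(X_i,Y_i)$ of a pair $X\in\mathbb R^{T\times n}$, $Y\in\mathbb R^{T\times p}$, with rows $x_t$ and $y_t$. Put
$$
M=X^\top X,\qquad \Gamma_T=\mathbb EM/T,\qquad \hat G=\sum_{i=1}^mM_i .
$$
We assume $\Gamma_T\succ0$. Write $Y=XW_\star^\top+\Xi$, where $W_\star$ is determined by $\mathbb EX^\top\Xi=0$. The ordinary least-squares (OLS) estimator is $\hat W^\top=\hat G^{-1}\sum_iX_i^\top Y_i$.

For a test covariance $\Gamma'\succ0$, the loss is $\|\hat W-W_\star\|_{\Gamma'}^2=\operatorname{tr}((\hat W-W_\star)\Gamma'(\hat W-W_\star)^\top)$. Prediction along a fresh trajectory of length $T'$ corresponds to $\Gamma'=\Gamma_{T'}$.

**Minimax risk.** For minimax statements, $\Xi$ has iid $N(0,\sigma^2)$ entries independent of $X$. This is the noise model behind the lower bounds of [1].

Moment conditions allow $\hat G$ to be singular with positive probability. We therefore let the learner choose an event $\mathcal A$, depending only on the covariates and of probability at least $1-\delta$, outside which no loss is charged. The resulting minimax risk over $W_\star$ is
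$$
\mathsf R_\delta=\sigma^2p\inf_{\mathbb P(\mathcal A)\ge1-\delta}\mathbb E\big[\operatorname{tr}(\Gamma'\hat G^{-1});\mathcal A\big],\tag{3.1}
$$
where the trace is infinite for singular $\hat G$. OLS attains this value. The lower bound is that of [3] and [1, Appendix C.2], applied to the design conditioned on $\mathcal A$.

**Keeping the exceptional event.** The usual minimax risk is $\mathsf R_0$. Suppose that $\|v^\top\hat G^{-1}v\|\le\Theta\,v^\top\Gamma_T^{-1}v/(mT)$ for all $v$. Then Cauchy–Schwarz gives
$$
\mathsf R_\delta\le\mathsf R_0\le\mathsf R_\delta+\sqrt\delta\,\Theta\,\sigma^2p\,\frac{\operatorname{tr}(\Gamma'\Gamma_T^{-1})}{mT}.\tag{3.2}
$$
Our theorems depend on $\delta$ only through $\log(1/\delta)$, so a crude bound on $\Theta$ transfers them to $\mathsf R_0$. Here are two such bounds.

- Assume the many-trajectory conditions of [1, Theorem 5.2], with small-ball constants $c_{\sf sb}$ and $\alpha$. By [1, Appendix B.4], $\hat G\succeq\frac{\alpha}{8ec_{\sf sb}}e^{-t/4}mT\Gamma_T$ with probability at least $1-2e^{-t}$. Hence $\Theta\le Cc_{\sf sb}/\alpha$.
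- Assume that $(x_1,\dots,x_T)$ is Gaussian with covariance at least $\lambda I_T\otimes\Gamma_T$, and that $mT\ge n+4$. Then $\Theta\le(n+4)/\lambda$ (Appendix C).

## 4 Effective information: definition and examples

For $G\succ0$, define
$$
\mathcal F(G)=\mathbb E\big[X^\top(I+XG^{-1}X^\top)^{-1}X\big],\qquad
\mathcal F^{\rm g}(G)=\mathbb E\big[X^\top(I+\mathbb E[XG^{-1}X^\top])^{-1}X\big].
$$
Both maps are continuous and increasing in the Loewner order, with positive definite values at most $T\Gamma_T$.

**Definition 4.1** (Effective information). For real $\mu>0$, set $G^{(0)}=\mu T\Gamma_T$ and $G^{(j+1)}=\mu\mathcal F(G^{(j)})$. This sequence decreases. Its limit $G_\mu$ is the *effective information* of $\mu$ trajectories, and
$$
\mathcal R(\mu)=\lim_j\operatorname{tr}\big(\Gamma'(G^{(j)})^{-1}\big)\in(0,\infty].
$$
Using $\mathcal F^{\rm g}$ in place of $\mathcal F$ defines $G_\mu^{\rm g}$ and $\mathcal R^{\rm g}(\mu)$.

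If $0\prec G\preceq\mu\mathcal F(G)$, then $G\preceq G^{(j)}$ for all $j$ by induction. So whenever $G_\mu\succ0$, it is the largest solution of $G=\mu\mathcal F(G)$.

**Definition 4.2.** In coordinates where $\mathbb EM=I$, the *moment constant*, the *efficiency* and the *redundancy* are
$$
h=\sup_{|v|=1}\|v^\top Mv\|,\qquad \eta_\mu=\lambda_{\min}(G_\mu)/\mu,\qquad d(\mu)=\big\|\mathbb E[M^2(\mu I+M)^{-1}]\big\|_{\rm op}.
$$

The redundancy measures how much of the signal, in the worst direction, comes from eigenvalues of $M$ that are at least of order $\mu$.

**Proposition 4.3.** *We have $\eta_\mu\le1-d(\mu)$ and $d(\mu)\le h^2n/\mu$. If $d(\mu)\le1/4$, then $\eta_\mu\ge1-2d(\mu)$. In particular, $\eta_m\ge1/2$ whenever $m\ge4h^2n$.*

*Proof.* Let $N(s)=I-\mathcal F(sI)=\mathbb E[M^2(sI+M)^{-1}]$. The first claim follows from $G_\mu\preceq G^{(1)}$. The second follows from $N(\mu)\preceq\mathbb E[M\operatorname{tr}M]/\mu$, Cauchy–Schwarz and $\|\operatorname{tr}M\|\le hn$. For the third, take $s=(1-2d(\mu))\mu\ge\mu/2$. Then $N(s)\preceq(\mu/s)N(\mu)\preceq2d(\mu)I$, so $sI\preceq\mu\mathcal F(sI)$. ∎

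### 4.1 Examples

**Example 4.4** (Conditions on the marginals suffice). Suppose that $\|(v^\top x_t)^2\|\le h_0\,\mathbb E(v^\top x_t)^2$ for all $v$ and $t$. The triangle inequality gives $h\le h_0$, whatever the dependence across time. Thus $h\le\sqrt3$ for Gaussian marginals and $h\le C$ for log-concave ones. By hypercontractivity, $h\le3^k$ for the degree-$k$ Volterra series of [1].

**Example 4.5** (Second moments do not determine the risk). With probability $q\in(0,1)$ a trajectory repeats one draw from $N(0,I)$, and otherwise it consists of $T\ge2$ independent draws. By rotation invariance $G_m=(n/\vartheta)I$, where
$$
n/m=\mathbb E\operatorname{tr}\big[I-(I+\vartheta XX^\top/n)^{-1}\big].\tag{4.1}
$$
For $\Gamma'=I$ we have $\mathcal R(m)=\vartheta$. Fix $T$, and let $n,m\to\infty$ with $n/m\to\psi$. By the law of large numbers, (4.1) becomes
$$
\psi=q\frac{T\vartheta}{1+T\vartheta}+(1-q)\frac{T\vartheta}{1+\vartheta}.
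$$
The solution diverges as $\psi$ approaches $q+(1-q)T$. For the Gaussian process with the same autocovariance, it diverges only as $\psi$ approaches $T$.

## 5 Risk for general processes

### 5.1 Minimax risk

**Theorem 5.1** (Exact risk). *There is a universal constant $C$ with the following property. Let $\varepsilon\in(0,1/2]$ and $\delta\in(0,m^{-2}]$, and put $L=\log(2n/\delta)$. Suppose that $H=h/\eta_m$ is finite and that*
$$
m\ge(H/\varepsilon)^C\sqrt n\,L^2.\tag{5.1}
$$
*Then the event $\mathcal E=\{\hat G\succeq G_m/(128H^2)\}$ has probability at least $1-\delta$. For every event $\mathcal E'\subseteq\mathcal E$ of probability at least $1-2\delta$,*
$$
(1-\varepsilon)G_m^{-1}\preceq\mathbb E[\hat G^{-1};\mathcal E']\preceq(1+\varepsilon)G_m^{-1}.
$$
*Consequently, for every test covariance $\Gamma'$,*
$$
(1-\varepsilon)\,\sigma^2p\,\mathcal R(m)\le\mathsf R_\delta\le(1+\varepsilon)\,\sigma^2p\,\mathcal R(m).
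$$

By Proposition 4.3, $H\le2h$ for all $m\ge4h^2n$. The theorem also applies far below $m=n$, for instance whenever $d(m)\le1/4$ and (5.1) holds.

We can now say exactly when dependence is free. The benchmark is the classical risk $\mathsf R_{\rm ind}=\sigma^2p\operatorname{tr}(\Gamma'\Gamma_T^{-1})/(mT)$ of $mT\gg n$ independent examples with covariance $\Gamma_T$.

**Corollary 5.2** (When dependence costs nothing). *Consider any sequence of problems with $h$ bounded and $m/(\sqrt n\log^2(2mn))\to\infty$, and take $\delta=m^{-2}$. Then*
$$
\sup_{\Gamma'\succ0}\ \mathsf R_\delta/\mathsf R_{\rm ind}\to1\quad\text{if and only if}\quad d(m)\to0 .
$$

### 5.2 Arbitrary responses

We now drop every assumption on how $\Xi$ depends on $X$. Write $G=G_m$ and $Q=(I+XG^{-1}X^\top)^{-1}$. Define
$$
\beta=mG^{-1}\mathbb E[X^\top Q\,\Xi],\qquad e=X^\top Q(\Xi-X\beta),
$$
and let $V$ be the symmetric solution of the linear equation
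$$
GVG=m\,\mathbb E\big[ee^\top+(X^\top QX)\,V\,(X^\top QX)\big].\tag{5.2}
$$
The scale of the noise is $\mathsf s=\big(\mathbb E|(T\Gamma_T)^{-1/2}X^\top\Xi|^4\big)^{1/2}$.

**Theorem 5.3** (Bias and variance of OLS). *Assume the conditions of Theorem 5.1 and $\mathsf s<\infty$. Then (5.2) has a unique symmetric solution, and*
$$
\Big|\,\mathbb E\big[\|\hat W-W_\star\|_{\Gamma_T}^2;\mathcal E\big]-\operatorname{tr}\big(\Gamma_T(\beta\beta^\top+V)\big)\Big|\le\varepsilon\,\frac{\mathsf s}{mT}.
$$

For $\sigma$-sub-Gaussian martingale difference noise, as in [1], the Burkholder–Rosenthal inequality gives $\mathsf s\le Ch\sigma^2pn$. The error is then a vanishing fraction of $\sigma^2pn/(mT)$. For independent Gaussian noise, $\beta=0$ and $V=\sigma^2pG^{-1}$. When the noise feeds back into the covariates, the bias need not vanish.

**Example 5.4** (System identification). Let $x_t$ be a standard Gaussian random walk and $y_t=x_{t+1}$. Fix $T\ge2$, and let $n,m\to\infty$ with $n/m\to\psi\in(0,T)$. Then $XX^\top/n\to K=[\min(s,t)]$ and $\Xi X^\top/n\to[\mathbf 1_{s<t}]$. With $\vartheta$ the limiting solution of (4.1), we obtain $\beta=\beta_0I$, where
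$$
\beta_0\to\frac\vartheta\psi\sum_{s<t}\big[(I+\vartheta K)^{-1}\big]_{st}<0 .
$$
The sign holds because $(I+\vartheta K)^{-1}=I-\vartheta(K^{-1}+\vartheta I)^{-1}$, and the last inverse has positive entries. The squared bias is therefore of order $n$, as is the central-limit risk $n^2/(mT)$.

## 6 Risk for Gaussian processes

In this section $X$ is centered Gaussian, and the efficiency may be arbitrarily small. Let $\kappa\ge1$ be the smallest number such that
$$
\mathbb E(\operatorname{tr}UXU')^2\le\kappa\,\mathbb E|UXU'|^2\tag{6.1}
$$
for all deterministic $U,U'$ for which the product is square. This is a form of the reduction criterion from quantum information theory [22].

**Proposition 6.1.**

*(a) If the process is stationary, or independent across time, then $\kappa=1$. This remains true after any deterministic linear transformation in time.*

*(b) Let $x_t=Ax_{t-1}+Bw_t$ with $x_0=0$, standard Gaussian $w_t$, and $B$ of full row rank. Suppose that $A=SJS^{-1}$, where $J$ is block diagonal with blocks of size at most $r$. Then $\kappa\le r\gamma$, where $\gamma$ is the condition number of $S^{-1}BB^\top S^{-*}$.*

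**Theorem 6.2** (Gaussian processes). *There is a universal constant $C\ge1$ with the following property. Let $m\ge1$, $\delta\in(0,2^{-11}m^{-2}]$ and $L=\log(2n/\delta)$. Put*
$$
\rho^2=C\min\{\kappa,\sqrt n\}L,\qquad m_+=(\sqrt m+\rho)^2,\qquad m_-=\max\Big\{(\sqrt m-\rho)_+^2,\ \frac m{C\kappa L}\Big\}.
$$
*Then for every test covariance,*
$$
\sigma^2p\,\mathcal R^{\rm g}(m_+)\le\mathsf R_\delta\le\sigma^2p\,\mathcal R^{\rm g}(m_-).
$$

Nothing here depends on $T$ or on a mixing time. Since the error appears as a change in $m$, the statement remains informative where the risk changes abruptly with $m$.

**Corollary 6.3** (Two systems with equal marginals). *Let $x_t=Ax_{t-1}+w_t$, $x_0=0$, $w_t\sim N(0,I)$ and $\Gamma'=\Gamma_T$. Suppose that $T$, $mT/n$ and $m/\log(nT)$ tend to infinity.*

*(a) If $A$ is the cyclic shift of the coordinates, then $\mathsf R_0\sim\sigma^2pn/(mT)$.*

*(b) If $A=I$, then $\mathsf R_0\sim\sigma^2p\,z^2/(2T)$, where $z>0$ solves $z\tanh z=2n/m$.*

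Part (b) gives the whole transition between the two regimes of [1]. The risk is asymptotic to $\sigma^2pn/(mT)$ for $m\gg n$, and to $2\sigma^2pn^2/(m^2T)$ for $m\ll n$.

Finally, the threshold $\sqrt n$ cannot be lowered in either Theorem 5.1 or Theorem 6.2. The example is adapted from the skew-symmetric matrix spaces familiar in the theory of symbolic rank [21].

**Proposition 6.4.** *For infinitely many $n$ there are a centered Gaussian process and $m\sim\sqrt{2n}$ such that $H\le4\sqrt3$ and $\mathcal R^{\rm g}(0.6m)<\infty$, yet $\hat G$ is singular almost surely.*

## 7 Key proof ideas

The full proofs are in Appendices A to C.

### 7.1 General processes

Normalize $G_m=I$ and let $P_i=M_i(I+M_i)^{-1}$. If the other trajectories supplied exactly the information $I$, then adding trajectory $i$ would multiply $u=\hat G^{-1}v$ by $I-P_i$. This suggests the equation
$$
u=v-\mathcal Bu,\qquad \mathcal Bu=\sum_i(P_i-\mathbb EP)\,\mathbb E_iu,
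$$
where $\mathbb E_i$ averages over trajectory $i$. We solve this equation by a series and then verify that the result nearly solves $\hat Gu=v$.

The operator $\mathcal B$ raises the level of the Hoeffding decomposition [23] by one, so the terms of the series are orthogonal. The fixed-point equation makes $\mathcal B$ a strict contraction.

The main errors come from interactions between two trajectories, of the form $M_i^{1/2}P_jw$. Fourth moments bound their mean square by about $|w|^2\operatorname{tr}(M_i)/m^2$, and $\operatorname{tr}M_i\approx n/m$. Summing over $j$ gives $n/m^2$, which explains the threshold $\sqrt n$. No quadratic form in $X$ is ever replaced by its mean.

### 7.2 Gaussian processes

When the efficiency is small, even a small residual can be heavily amplified. We therefore construct exactly feasible points for the two variational formulas
$$
v^\top\hat G^{-1}v=\min\Big\{\sum_i|y_i|^2:\sum_iX_i^\top y_i=v\Big\}=\max_u\big\{2v^\top u-u^\top\hat Gu\big\}.\tag{7.1}
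$$
They are built one Wiener chaos at a time. After both time and space are rescaled by the fixed point, the costs telescope, and a small change in $m$ absorbs the crossing terms.

## 8 Concluding remarks

Equation (1.1) reduces the risk of $m$ trajectories to a computation on one. Several questions remain.

- For non-Gaussian processes, Theorem 5.1 degrades polynomially with the inverse efficiency. We have not optimized the exponent or the logarithms.
- When the noise feeds back into the covariates, we compute the risk of OLS but not the minimax risk. Example 5.4 suggests that OLS can then be improved.
- Other convex losses would require a nonlinear version of the equation $u=v-\mathcal Bu$.

## A Analysis for general processes

### A.1 Preliminaries

The statements are invariant under $X\mapsto XG_m^{-1/2}$, so assume $G_m=I$. Put $P^\circ=M(I+M)^{-1}$. Then $0\preceq P^\circ\preceq I$, $P^\circ\preceq M$, and
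$$
m\,\mathbb EP^\circ=I,\qquad \|v^\top Mv\|\le H|v|^2/m .\tag{A.1}
$$

**Parameters.** For a large universal constant $C_1$, set
$$
\tau=(\varepsilon/H)^{C_1},\qquad D=\lceil L^2/\tau\rceil,\qquad b=\frac{Hn}{m\tau^4},\qquad \zeta=\frac{H^2b}m .
$$
In this appendix, $x\lesssim y$ means $x\le CH^Cy$ with $C$ independent of $C_1$. A quantity that is $\lesssim\tau$ is thus at most $\varepsilon$ once $C_1$ is large. Take the exponent in (5.1) to be $7C_1$. Then, using also $L\ge2\log m$,
$$
D/m\le\tau^4,\qquad D\sqrt\zeta\le\tau,\qquad b\le m,\qquad (1-1/(4H))^D\le m^{-3}.\tag{A.2}
$$

**Contraction.** For a unit vector $v$, Cauchy–Schwarz gives
$$
m^{-2}=(v^\top\mathbb EP^\circ v)^2\le(v^\top\mathbb EMv)\,\big(v^\top\mathbb E[M(I+M)^{-2}]v\big).
$$
Since $M(I+M)^{-2}=P^\circ-(P^\circ)^2$, it follows that $m\mathbb E(P^\circ)^2\preceq(1-1/H)I$.

Define $\mathcal L(W)=m\mathbb E[P^\circ WP^\circ]$ on symmetric matrices. This map is positive and self-adjoint, so it contracts both the operator norm and the trace norm by the factor $1-1/H$. In particular, (5.2) has the unique solution $V=\sum_{k\ge0}\mathcal L^k(m\mathbb Eee^\top)$.

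**Truncation.** By Markov's inequality, $\mathbb P(\operatorname{tr}M>b)\le\tau^4$. Attach an independent uniform variable to each trajectory. Use it to define an indicator $J$ such that $\mathbb P(J=0)=\tau^4$ exactly, and $\operatorname{tr}M\le b$ whenever $J=1$. Put
$$
P=JP^\circ,\qquad \bar P=\mathbb EP,\qquad t=P-\bar P .
$$
By Cauchy–Schwarz and (A.1),
$$
\mathbb E[(1-J)M]\preceq(H\tau^2/m)I,\qquad (1-H\tau^2)I\preceq m\bar P\preceq I .\tag{A.3}
$$
For fixed vectors $a,w$, we have $\mathbb E(a^\top Pw)^2\le\mathbb E[(a^\top Ma)(w^\top Mw)]\le H^2|a|^2|w|^2/m^2$. Hence, for any fixed $N\succeq0$ with $\operatorname{tr}N\le b$,
$$
\mathbb E|N^{1/2}tw|^2\le\mathbb E|N^{1/2}Pw|^2\le\frac\zeta m|w|^2 .\tag{A.4}
$$

**Hoeffding decomposition.** Let $\mathbb E_i$ integrate out trajectory $i$, including its responses and $J_i$, and let $\Pi_i=I-\mathbb E_i$. Every square-integrable $u$ is an orthogonal sum of the components $\prod_{i\in S}\Pi_i\prod_{i\notin S}\mathbb E_i\,u$, over $S\subseteq\{1,\dots,m\}$.

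We say that $u$ has *level* $k$ if only sets of size $k$ occur, and *degree* at most $k$ if only sets of size at most $k$ occur. On level $k$ we have $\sum_i\Pi_i=k$ and $\sum_i\mathbb E_i=m-k$. The operator
$$
\mathcal Bu=\sum_it_i\mathbb E_iu
$$
maps level $k$ to level $k+1$.

### A.2 The raising operator

**Lemma A.1.** *If $u$ has degree at most $2D$ and $W$ is a fixed symmetric matrix, then*
$$
|\langle\mathcal Bu,W\mathcal Bu\rangle-\langle u,\mathcal L(W)u\rangle|\le3\tau\|W\|_{\rm op}\|u\|^2 .
$$
*In particular, $\|\mathcal Bu\|^2\le(1-1/(2H))\|u\|^2$.*

*Proof.* Different levels contribute orthogonally. So assume that $u$ has level $k\le2D$, and that $\|W\|_{\rm op}=1$. Expand the first inner product as a sum over pairs $(i,j)$.

The terms with $i=j$ sum to $(m-k)\langle u,\mathbb E[tWt]u\rangle$, and $\mathbb E[tWt]=\mathbb E[PWP]-\bar PW\bar P$. By (A.3),
$$
\|(m-k)\mathbb E[tWt]-\mathcal L(W)\|_{\rm op}\le H\tau^2+(k+1)/m\le\tau .
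$$

For $i\ne j$, put $a=\mathbb E_i\Pi_ju$ and $a'=\mathbb E_j\Pi_iu$. The vector $t_i\mathbb E_iu$ lies in the range of $\Pi_i$, and likewise for $j$. Therefore
$$
\langle t_i\mathbb E_iu,Wt_j\mathbb E_ju\rangle=\mathbb E[a^\top t_iWt_ja']=\mathbb E[a^\top P_iWP_ja'].
$$
The terms containing $\bar P$ vanish because $\mathbb E_ja=0$ and $\mathbb E_ia'=0$. The last expression has absolute value at most
$$
\|P_j^{1/2}WP_ia\|\,\|P_j^{1/2}a'\|\le\sqrt{\zeta/m}\,\|a\|\cdot m^{-1/2}\|a'\| .
$$
For the first factor we applied (A.4) to trajectory $i$, with $N=WP_jW$. For the second we applied (A.3) to trajectory $j$.

Since $\sum_{i\ne j}\|\mathbb E_i\Pi_ju\|^2=k(m-k)\|u\|^2$, the terms with $i\ne j$ total at most $k\sqrt\zeta\|u\|^2\le2\tau\|u\|^2$. ∎

For $f$ of degree at most $D$, define
$$
u=\mathcal Sf=\sum_{k=0}^{D-1}(-\mathcal B)^kf,\qquad f'=(-\mathcal B)^Df .
$$
Lemma A.1 and (A.2) give
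$$
u+\mathcal Bu=f-f',\qquad \|u\|\le4H\|f\|,\qquad \|f'\|\le m^{-3}\|f\|.\tag{A.5}
$$
Moreover, $\sum_iP_i\mathbb E_iu=\mathcal Bu+\bar P\sum_i\mathbb E_iu$, and $\|(m-k)\bar P-I\|_{\rm op}\le H\tau^2+k/m$. Therefore
$$
\sum_iP_i\mathbb E_iu=f+r,\qquad \|r\|\le\tau\|f\|.\tag{A.6}
$$

### A.3 The smallest eigenvalue

**Lemma A.2.** *$\mathbb P(\mathcal E^c)\le\exp(-L\tau^{-1/4})\le\delta$.*

*Proof.* Let $\hat P=\sum_iP_i$, so that $\hat P\preceq\hat G$. Take $f$ of degree at most $D$, and let $u=\mathcal Sf$. By (A.6), Cauchy–Schwarz and (A.3),
$$
\tfrac12\|f\|^2\le\sum_i\langle f,P_i\mathbb E_iu\rangle\le\langle f,\hat Pf\rangle^{1/2}\Big(\sum_i\langle\mathbb E_iu,\bar P\,\mathbb E_iu\rangle\Big)^{1/2}\le4H\langle f,\hat Pf\rangle^{1/2}\|f\| .
$$
In the other direction, writing $f=\mathbb E_if+\Pi_if$ gives
$$
\langle f,\hat Pf\rangle\le2\sum_i\langle\mathbb E_if,\bar P\,\mathbb E_if\rangle+2\sum_i\|\Pi_if\|^2\le4D\|f\|^2 .
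$$
So multiplication by $\hat P$, compressed to functions of degree at most $D$, has spectrum in $[\lambda_0,4D]$, where $\lambda_0=1/(64H^2)$.

Multiplication by $\hat P$ raises the degree by at most one. Its first $D$ powers therefore agree with those of the compression when applied to a constant vector.

Let $\pi(x)=T_D(1+(\lambda_0-x)/(2D))$, with $T_D$ the Chebyshev polynomial. Since $|\pi|\le1$ on $[\lambda_0,4D]$, summing over a basis of constant vectors gives $\mathbb E|\pi(\hat P)|^2\le n$. For $x\le\lambda_0/2$ we have $\pi(x)\ge\frac12\exp(\sqrt{D\lambda_0}/2)$, because $\operatorname{arccosh}(1+y)\ge\sqrt y$ on $[0,1]$. By Markov's inequality,
$$
\mathbb P\big(\lambda_{\min}(\hat P)\le\lambda_0/2\big)\le4n\exp\big(-L/(8H\sqrt\tau)\big)\le\exp(-L\tau^{-1/4}).\qquad∎
$$

### A.4 An approximate inverse

**Lemma A.3.** *Let $f=v+\sum_ie_i$. Here $v$ is a fixed vector, and $e_i$ is a centered function of trajectory $i$ that is constant on $\{J_i=0\}$. Then*
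$$
\Big\|\Big(\hat G^{-1}\big(f+\textstyle\sum_iM_ie_i\big)-\mathcal Sf\Big)\mathbf 1_{\mathcal E}\Big\|\lesssim\tau\|f\| .
$$

*Proof.* Let $u=\mathcal Sf$, which has degree at most $D$. Apply $\Pi_i$ to the identity in (A.5), using $\Pi_if=e_i$ and $\Pi_i\mathcal Bu=t_i\mathbb E_iu+\mathcal B\Pi_iu$. Adding $\mathbb E_iu$ gives
$$
u-e_i=(I-P_i)\mathbb E_iu+\bar P\,\mathbb E_iu-\mathcal B\Pi_iu-\Pi_if' .
$$
Since $J_iM_i(I-P_i)=P_i$, we obtain $M_i(u-e_i)=P_i\mathbb E_iu+X_i^\top z_i$, where
$$
z_i=J_iX_i\bar P\,\mathbb E_iu-J_iX_i\mathcal B\Pi_iu-J_iX_i\Pi_if'+(1-J_i)X_i(u-e_i).
$$
Summing over $i$ and using (A.6),
$$
\hat Gu=f+\sum_iM_ie_i+r+\sum_iX_i^\top z_i .
$$
On $\mathcal E$ we have $\|\hat G^{-1}\|_{\rm op}\le128H^2$. Also $|\hat G^{-1}\sum_iX_i^\top z_i|^2\le\|\hat G^{-1}\|_{\rm op}\sum_i|z_i|^2$. So it suffices to show $\sum_i\|z_i\|^2\lesssim\tau^2\|f\|^2$. We bound the sum over $i$ of the squared norm of each of the four terms of $z_i$.

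*First term.* The vector $\mathbb E_iu$ is independent of $X_i$, so the sum is at most $H\|u\|^2/m^2$.

*Second term.* We have $J_iX_i\mathcal B\Pi_iu=\sum_{j\ne i}J_iX_it_j\mathbb E_j\Pi_iu$. The $j$-th summand lies in the range of $\Pi_j$ and has degree at most $D+1$. Each Hoeffding component therefore receives at most $D+1$ summands. Apply Cauchy–Schwarz, and then (A.4) to trajectory $j$ with $N=J_iM_i$. The squared norm is at most $(D+1)\zeta\|\Pi_iu\|^2$. The sum over $i$ is at most $D(D+1)\zeta\|u\|^2\le2\tau^2\|u\|^2$.

*Third term.* The sum is at most $b(D+1)\|f'\|^2\le\tau^2\|f\|^2$.

*Fourth term.* The vector $u$ depends on trajectory $i$ only through $(t_i,e_i)$, which is constant on $\{J_i=0\}$. On that event, $u-e_i$ therefore equals a function $\tilde u_i$ of the other trajectories. By (A.3), the squared norm of the fourth term is at most $(H\tau^2/m)\|\tilde u_i\|^2$. By independence,
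$$
\tau^4\|\tilde u_i-\mathbb E_iu\|^2=\|(1-J_i)\Pi_i(u-f)\|^2\le\|\Pi_i(u-f)\|^2 .
$$
The sum over $i$ is thus at most
$$
\frac{2H\tau^2}m\big(m\|u\|^2+\tau^{-4}D\|u-f\|^2\big)\lesssim\tau^2\|f\|^2 .\qquad∎
$$

### A.5 Proof of Theorem 5.1

The probability bound is Lemma A.2. Apply Lemma A.3 with $f=v$ a unit vector and $e_i=0$. Since $\mathbb E\,\mathcal Sv=v$ and $\|\mathcal Sv\|\le4H$,
$$
\big|\mathbb E[\hat G^{-1};\mathcal E']\,v-v\big|\lesssim\tau+\sqrt\delta\le2\tau .
$$
This proves the matrix inequality. For the upper bound on $\mathsf R_\delta$, take $\mathcal A=\mathcal E$ in (3.1). For the lower bound, given any admissible $\mathcal A$, take $\mathcal E'=\mathcal A\cap\mathcal E$. ∎

### A.6 Proof of Theorem 5.3

We apply the preceding lemmas column by column.

**Step 1: moments.** Since $\mathbb EM\preceq(H/m)I$, we have $m(\mathbb E|X^\top\Xi|^4)^{1/2}\le H\mathsf s$. Since $X^\top Q=(I-P^\circ)X^\top$ and $\mathbb EX^\top\Xi=0$,
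$$
\beta=-m\,\mathbb E[P^\circ X^\top\Xi],\qquad e=(I-P^\circ)X^\top\Xi-P^\circ\beta,\qquad \mathbb Ee=0 .
$$
Cauchy–Schwarz gives $|\beta|^2\le m^2\|\mathbb E(P^\circ)^2\|_{\rm op}\,\mathbb E|X^\top\Xi|^2\lesssim\mathsf s$. Using $|P^\circ\beta|^2\le\operatorname{tr}(\beta^\top M\beta)$ and (A.1), we also get $m(\mathbb E|e|^4)^{1/2}\lesssim\mathsf s$.

**Step 2: expansion of OLS.** We have $(I+M)e=X^\top\Xi-M\beta$. Hence, on $\mathcal E$,
$$
(\hat W-W_\star)^\top=\beta+\hat G^{-1}\sum_i(I+M_i)e_i .
$$
Split $e=e'+e''$ with $e'=Je-\mathbb E[Je]$. Put $f=\sum_ie_i'$ and $g=\sum_ie_i''$. Then
$$
\|f\|^2\lesssim\mathsf s,\qquad \|g\|^2\le m\,\mathbb E[(1-J)|e|^2]\lesssim\tau^2\mathsf s .
$$
The contribution of $e''$ is
$$
\hat G^{-1}\sum_i(I+M_i)e_i''=\hat G^{-1}g+g-\hat G^{-1}\sum_iX_i^\top X_i(g-e_i'').
$$
Here $g-e_i''$ is independent of $X_i$, so $\sum_i\|X_i(g-e_i'')\|^2\le H\|g\|^2$. On $\mathcal E$, this contribution thus has norm $\lesssim\|g\|$. Lemma A.3 handles $e'$. With $u=\mathcal Sf$, we obtain
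$$
\big\|\big((\hat W-W_\star)^\top-\beta-u\big)\mathbf 1_{\mathcal E}\big\|\lesssim\tau\sqrt{\mathsf s}.\tag{A.7}
$$

**Step 3: removing the indicator.** Let $k_0=\lceil4H\log(1/\tau)\rceil$. By Lemma A.1, the terms $(-\mathcal B)^kf$ of $u$ with $k\ge k_0$ have total norm $\lesssim\tau\sqrt{\mathsf s}$.

Since $\|t\|_{\rm op}\le1$, the operator $\mathcal B$ has norm at most $m$ on $L^4$. The terms with $k<k_0$ therefore have total $L^4$ norm $\lesssim k_0m^{k_0}\sqrt{\mathsf s}$. Lemma A.2 gives $\mathbb P(\mathcal E^c)^{1/4}\le m^{-\tau^{-1/4}/2}$, and $\tau^{-1/4}/2\ge2k_0+1$ for large $C_1$. By Hölder's inequality,
$$
\|(\beta+u)\mathbf 1_{\mathcal E^c}\|\lesssim\tau\sqrt{\mathsf s}.\tag{A.8}
$$

**Step 4: the variance.** Let $W=mT\Gamma_T$, so that $\|W\|_{\rm op}\le H$. The terms $\mathcal B^kf$ lie on distinct positive levels. Hence
$$
\langle\beta+u,W(\beta+u)\rangle=\operatorname{tr}(W\beta\beta^\top)+\sum_{k<D}\langle\mathcal B^kf,W\mathcal B^kf\rangle .
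$$
Applying Lemma A.1 $k$ times gives
$$
\big|\langle\mathcal B^kf,W\mathcal B^kf\rangle-\langle f,\mathcal L^k(W)f\rangle\big|\le3\tau Hk\,(1-1/(2H))^{k-1}\|f\|^2 .
$$
These errors sum to $\lesssim\tau\mathsf s$.

Next, $\langle f,\mathcal L^k(W)f\rangle=\operatorname{tr}(W\mathcal L^k(m\mathbb Ee'e'^\top))$, and $m\mathbb E[ee^\top-e'e'^\top]$ has trace norm $\lesssim\tau\mathsf s$. Summing the geometric series, whose tail beyond $D$ is negligible by (A.2), gives
$$
\big|\langle\beta+u,W(\beta+u)\rangle-\operatorname{tr}(W(\beta\beta^\top+V))\big|\lesssim\tau\mathsf s .
$$
Combine this with (A.7), (A.8) and $\|\beta+u\|\lesssim\sqrt{\mathsf s}$, and divide by $mT$. ∎

## B Analysis for Gaussian processes

This appendix proves Theorem 6.2.

### B.1 Normalization

For the upper bound, let $\mu=m_-$ and $G=G^{\rm g}_\mu$. We may assume $G\succ0$, as otherwise the bound is infinite. Then $\mu\mathcal F^{\rm g}(G)=G$.

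For the lower bound, let $\mu=m_+$ and let $G$ be any iterate in Definition 4.1. Then $\mu\mathcal F^{\rm g}(G)\preceq G$.

In both cases, put $Q=(I+\mathbb E[XG^{-1}X^\top])^{-1}$ and $Z=Q^{1/2}XG^{-1/2}$. Then
$$
\mathbb EZZ^\top=I-Q,\qquad \mathbb EZ^\top Z\preceq I/\mu,
$$
with equality in the second relation for the upper bound. Stack the $m$ copies of $Z$ into $\mathbf Z\in\mathbb R^{mT\times n}$, and let $\mathbf Q=I_m\otimes Q$. Then
$$
\tilde G:=G^{-1/2}\hat GG^{-1/2}=\mathbf Z^\top\mathbf Q^{-1}\mathbf Z .
$$

### B.2 Crossing terms

Write $Z=\sum_jg_jZ_j$, with fixed matrices $Z_j$ and independent standard Gaussians $g_j$. Let $\chi(Z)$ be the norm of the symmetric bilinear form
$$
(w,w')\mapsto\sum_{j,k}(Z_jw_k)^\top(Z_kw_j')
$$
on sequences of vectors. Put $\nu=\max\{\chi(\mathbf Z),\chi(\mathbf Z^\top)\}$.

**Lemma B.1.** *$\nu\le\min\{\kappa,\sqrt n\}/\mu$ and $\nu\le\kappa$.*

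*Proof.* Stacking does not increase $\chi$. For $\mathbf Z$, the form is a direct sum of $m$ copies of the form of $Z$. For $\mathbf Z^\top$, split each vector $w_{(i,j)}\in\mathbb R^{mT}$ into blocks $w_{i,j,i'}\in\mathbb R^T$. The form is then the sum over $(i,i')$ of the form of $Z^\top$ evaluated at $(w_{i',\cdot,i},\,w'_{i,\cdot,i'})$, and Cauchy–Schwarz applies. So it suffices to bound $\chi(Z)$ and $\chi(Z^\top)$.

By Cauchy–Schwarz, $\chi(Z)\le\|\mathbb EZ^\top Z\|_{\rm op}\le1/\mu$. Bounding the norm of a form by its Frobenius norm,
$$
\chi(Z^\top)^2\le\sum_{j,k}|Z_jZ_k^\top|^2=|\mathbb EZ^\top Z|^2\le n/\mu^2 .
$$

Next let $\Lambda=\|\operatorname{Cov}(\operatorname{vec}Z)\|_{\rm op}$. Given $w$, put $F_c=\sum_jw_j(c)Z_j$ for each coordinate $c$. The form at $(w,w)$ equals $\sum_{a,c,c'}F_{c'}(a,c)F_c(a,c')$. Its absolute value is at most $\sum_c|F_c|^2\le\Lambda\sum_j|w_j|^2$. Hence $\chi(Z)\le\Lambda$, and likewise $\chi(Z^\top)\le\Lambda$.

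Finally, (6.1) bounds $\mathbb E(\operatorname{tr}F^\top Z)^2$ by both $\kappa\mathbb E|F^\top Z|^2$ and $\kappa\mathbb E|ZF^\top|^2$. This gives $\Lambda\le\kappa\min\{1,1/\mu\}$. ∎

In the rest of this appendix, *level $k$* means the $k$-th Wiener chaos. Write $\mathbf Z=\sum_jg_j\mathbf Z_j$. Recall that multiplication by $g_j$ equals $\partial_j+\partial_j^*$, and that $\partial_j\partial_k^*=\delta_{jk}+\partial_k^*\partial_j$. On level $k$ we have $\sum_j\|\partial_ju\|^2=k\|u\|^2$.

Define the raising operators $\mathsf B=\sum_j\mathbf Z_j\partial_j^*$ and $\mathsf A=\sum_j\mathbf Z_j^\top\partial_j^*$. Then
$$
\mathbf Z=\mathsf B+\mathsf A^*,\qquad \mathbf Z^\top=\mathsf A+\mathsf B^* .
$$
The commutation rule gives
$$
\|\mathsf Bu\|^2=\sum_j\|\mathbf Z_ju\|^2+\sum_{j,k}\langle\mathbf Z_j\partial_ku,\mathbf Z_k\partial_ju\rangle,
$$
and similarly for $\mathsf A$. So, as operators on level $k$,
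$$
\|\mathsf B^*\mathsf B-\mathbb E\mathbf Z^\top\mathbf Z\|_{\rm op}\le k\nu,\qquad \|\mathbf Q+\mathsf A^*\mathsf A-I\|_{\rm op}\le k\nu .\tag{B.1}
$$

Set
$$
s=\frac m\mu,\qquad \omega=\frac{|m-\mu|}{2\max\{m,\mu\}},\qquad \theta=1-\omega,\qquad \ell=\lceil10L/\omega\rceil,\qquad \Delta=\frac{|s-1|}4 .
$$
Our choices of $\mu$ give $\omega\ge1/(4\sqrt m)$. Hence
$$
\delta\le\omega^3/32,\qquad \theta^\ell\le(\delta/2n)^{10}.\tag{B.2}
$$
Also $\omega|s-1|\ge(\sqrt m-\sqrt\mu)^2/(2\mu)$. Lemma B.1 therefore gives $(2\ell+2)\nu\le\Delta$ when $C$ is large. Its first bound is used for $\mu=(\sqrt m\pm\rho)^2$, and its second for $\mu=m/(C\kappa L)$. So the errors in (B.1) are at most $\Delta$ on every level used below.

### B.3 A telescoping recursion

Start from $u_0$ of level 0 or 1. For $0\le i<\ell$, define
$$
y_i=\begin{cases}\mathsf B(\mathsf B^*\mathsf B)^{-1}u_i&\text{for the upper bound,}\\(\mathbf Q+\mathsf A^*\mathsf A)^{-1}\mathsf Bu_i&\text{for the lower bound,}\end{cases}\qquad u_{i+1}=-\mathsf Ay_i .
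$$
By (B.1), the quantity
$$
\|\mathbf Q^{1/2}y_i\|^2+\|u_{i+1}\|^2=\langle y_i,(\mathbf Q+\mathsf A^*\mathsf A)y_i\rangle
$$
is at most $\frac{1+\Delta}{s-\Delta}\|u_i\|^2$ in the first case, and at most $\frac{s+\Delta}{1-\Delta}\|u_i\|^2$ in the second. Each factor is at most $\theta$.

Put $y=\sum_{i<\ell}y_i$ and $u=\sum_{i\le\ell}u_i$. The terms of each sum lie on distinct levels. Summing the inequalities therefore gives
$$
\|\mathbf Q^{1/2}y\|^2\le\theta\|u_0\|^2,\qquad \|u\|^2\le\|u_0\|^2/\omega,\qquad \|u_\ell\|^2\le\theta^\ell\|u_0\|^2 .\tag{B.3}
$$

### B.4 Upper bound

Here $\mathbf Z^\top y_i=u_i-u_{i+1}$. Run the recursion from each constant vector $u_0=v$, and write $y=\mathsf Yv$ and $u_\ell=\mathsf Uv$. Then $\mathbf Z^\top\mathsf Y=I-\mathsf U$.

By Markov's inequality, (B.2) and (B.3), the event $\mathcal A=\{|\mathsf U|\le\omega/(4\sqrt n)\}$ fails with probability at most $16n^2\theta^\ell/\omega^2\le\delta$.

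On $\mathcal A$, the vector $\tilde y=\mathsf Y(I-\mathsf U)^{-1}v$ solves $\mathbf Z^\top\tilde y=v$. So $\tilde G$ is invertible, and the first formula in (7.1) gives $v^\top\tilde G^{-1}v\le|\mathbf Q^{1/2}\tilde y|^2$. For unit $v$,
$$
\|\mathbf Q^{1/2}\tilde y\,\mathbf 1_{\mathcal A}\|\le\|\mathbf Q^{1/2}\mathsf Yv\|+\frac\omega{2\sqrt n}\|\mathbf Q^{1/2}\mathsf Y\|\le\sqrt{1-\omega}+\frac\omega2\le1 .
$$
Thus $\mathbb E[\hat G^{-1};\mathcal A]\preceq G^{-1}$, which proves the upper bound.

### B.5 Lower bound

Here $\mathsf Bu_i+\mathsf A^*u_{i+1}=\mathbf Qy_i$. Hence
$$
\mathbf Zu=\mathsf A^*u_0+\mathbf Qy+r,\qquad r=\mathsf Bu_\ell,\qquad \|r\|^2\le\theta^\ell\|u_0\|^2 .\tag{B.4}
$$
Since $\mathbf Q^{-1}$ can be arbitrarily large, we remove the residual $r$ exactly.

For constant $a\in\mathbb R^{mT}$, run the recursion from $u_0=\mathbf Z^\top a$, for which $\mathsf A^*u_0=(I-\mathbf Q)a$. Write $u=\mathsf U'a$, $y=\mathsf Y'a$ and $r=\mathsf E a$. Then (B.4) reads
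$$
\mathbf Z\mathsf U'+\mathbf Q(I-\mathsf Y')=I+\mathsf E .
$$
Because $\|\mathbf Z\|^2\le n$, we have $\|\mathsf U'\|^2\le n/\omega$, $\|\mathbf Q^{1/2}\mathsf Y'\|^2\le n$ and $\|\mathsf E\|^2\le n\theta^\ell$. By Markov's inequality, there is an event $\mathcal A_0$ of probability at least $1-\delta$ on which
$$
|\mathsf E|\le\tfrac12,\qquad |\mathsf U'|^2+|\mathbf Q^{1/2}\mathsf Y'|^2\le4n/(\omega\delta).
$$

Now let $u,y,r$ come from a constant unit vector $u_0=v$. Then $\mathsf A^*u_0=0$ and $\mathbb Eu=v$. On $\mathcal A_0$, put
$$
\tilde r=(I+\mathsf E)^{-1}r,\qquad \tilde u=u-\mathsf U'\tilde r,\qquad \tilde y=y+(I-\mathsf Y')\tilde r .
$$
Then $\mathbf Z\tilde u=\mathbf Q\tilde y$ exactly, so $\tilde u^\top\tilde G\tilde u=|\mathbf Q^{1/2}\tilde y|^2$. Restricted to $\mathcal A_0$, both $\tilde u-u$ and $\mathbf Q^{1/2}(\tilde y-y)$ have norm at most $6\sqrt{n\theta^\ell/(\omega\delta)}\le\omega/10$.

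Let $\mathcal A$ be any event of probability at least $1-\delta$. Use $\tilde u$ in the second formula of (7.1) on $\mathcal A\cap\mathcal A_0$. By (B.2) and (B.3),
$$
\mathbb E[v^\top\tilde G^{-1}v;\mathcal A]\ge2\Big(1-\sqrt{2\delta/\omega}-\frac\omega{10}\Big)-\Big(\sqrt\theta+\frac\omega{10}\Big)^2\ge1 .
$$
So $\mathsf R_\delta\ge\sigma^2p\operatorname{tr}(\Gamma'G^{-1})$ for every iterate $G$. Passing to the limit completes the proof. ∎

## C Remaining proofs

**The Gaussian bound on $\Theta$.** Take $\Gamma_T=I$ and $v$ the first basis vector. The stacked design equals in law $\sqrt\lambda$ times a standard Gaussian matrix, plus an independent matrix. The quantity $1/(v^\top\hat G^{-1}v)$ is the squared distance from the first column to the span of the others.

Condition on everything except the first standard Gaussian column. The squared distance is then $\lambda$ times a noncentral chi-square variable with $k=mT-n+1$ degrees of freedom, which stochastically dominates the central one. Hence $\|v^\top\hat G^{-1}v\|\le1/(\lambda(k-4))$. Finally, $mT/(k-4)\le n+4$. ∎

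**Proof of Corollary 5.2.** If $d(m)\to0$, then $\eta_m\to1$ by Proposition 4.3. Apply Theorem 5.1 with $\varepsilon\to0$ slowly.

For the converse, take $\mathbb EM=I$, and let $v$ be a unit eigenvector attaining $d=d(m)$. Put $a_i=M_i(mI+M_i)^{-1}v$ and $\bar a=\mathbb Ea_i$. Then
$$
|\bar a|\le1/m,\qquad \|a_i\|^2\le1/m,\qquad |X_ia_i|\le|X_iv|,\qquad \mathbb E[v^\top M_ia_i]=d .
$$
Let $u=v-\lambda\sum_i(a_i-\bar a)$ with $\lambda=d/5$. By independence,
$$
\|X_iu\|^2\le1-2\lambda(d-1/m)+5\lambda^2\le1-d^2/5+1/m .
$$
Also $\mathbb Eu=v$ and $\|u\|^2\le2$. Use $u/m$ in the second formula of (7.1). For every admissible $\mathcal A$,
$$
m\,\mathbb E[v^\top\hat G^{-1}v;\mathcal A]\ge1+d^2/5-4/m .
$$
Now let $\Gamma'$ decrease to $vv^\top$. ∎

**Proof of Proposition 6.1.** (a) There is a process $x'$ with $\mathbb Ex_t'x_s'^\top=\mathbb Ex_sx_t^\top$ for all $s,t$. In the stationary case it is the time reversal, and in the independent case it is the process itself.

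Put $F=UXU'$ and $F'=UX'U'$. Then $\mathbb EF_{ac}F_{bd}=\mathbb EF'_{bc}F'_{ad}$ for all indices. Therefore
$$
\mathbb E(\operatorname{tr}F)^2=\sum_{a,b}\mathbb EF'_{ba}F'_{ab}\le\mathbb E|F'|^2=\mathbb E|F|^2 .
$$
A linear transformation in time can be absorbed into $U$.

(b) We have $\lambda SS^*\preceq BB^\top\preceq\gamma\lambda SS^*$ for some $\lambda>0$. Let $X^\circ$ be the complex process obtained by replacing $B$ with $S$. For every real linear functional $\varphi$,
$$
\lambda\,\mathbb E|\varphi(X^\circ)|^2\le\mathbb E\varphi(X)^2\le\gamma\lambda\,\mathbb E|\varphi(X^\circ)|^2 .
$$
The matrix $X^\circ$ is a sum of independent centered matrices of rank at most $r$, one for each block of $J$. Any square matrix $F$ of rank at most $r$ satisfies $|\operatorname{tr}F|^2\le r|F|^2$. So $X^\circ$ satisfies (6.1) with constant $r$, and $X$ satisfies it with constant $r\gamma$. ∎

**Proof of Corollary 6.3.** Both matrices $A$ are orthogonal. Hence $\kappa=1$ and $\Gamma_T=\frac{T+1}2I$, and the trajectory has covariance at least $I/4$. This gives $\Theta\le2(T+1)(n+4)$. Take $\delta=(2mnT)^{-11}$. By (3.2) and Theorem 6.2, it suffices to evaluate $\mathcal R^{\rm g}(\mu)$ for $\mu\sim m$.

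(a) In coordinates where $\mathbb EM=I$, let $K=\mathbb EXX^\top$. Then $\mathcal F^{\rm g}(sI)\succeq\frac s{s+\|K\|_{\rm op}}I$. Taking $s=\mu-\|K\|_{\rm op}$ shows that
$$
(\mu-\|K\|_{\rm op})I\preceq G^{\rm g}_\mu\preceq\mu I .
$$
For the shift, $K_{st}=2n\min(s,t)/(T(T+1))$ if $n$ divides $t-s$, and $K_{st}=0$ otherwise. The row sums give $\|K\|_{\rm op}\le2+2n/T=o(m)$.

(b) Let $K=[\min(s,t)]$. The iterates are scalar matrices, so $G^{\rm g}_\mu=(n/\vartheta)I$ and $\mathcal R^{\rm g}(\mu)=\vartheta(T+1)/2$, where
$$
n/\mu=\operatorname{tr}\big[\vartheta K(I+\vartheta K)^{-1}\big]=\vartheta\,\partial_\vartheta\log\det(I+\vartheta K).
$$
Since $K\succeq I/4$ and $n/(\mu T)\to0$, we have $\vartheta\to0$. Write $\vartheta=4\sinh^2(a/2)$ and $\tilde z=(T+\frac12)a$.

The matrix $K^{-1}$ is tridiagonal with determinant one. The three-term recurrence for $\det(K^{-1}+\vartheta I)$ gives $\det(I+\vartheta K)=\cosh\tilde z/\cosh(a/2)$. Hence
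$$
n/\mu=\tanh(a/2)\Big[(T+\tfrac12)\tanh\tilde z-\tfrac12\tanh(a/2)\Big]\sim\tfrac12\tilde z\tanh\tilde z .
$$
The derivative of $\log(z\tanh z)$ with respect to $\log z$ is at least one, so $\tilde z\sim z$. Therefore $\mathcal R^{\rm g}(\mu)\sim z^2/(2T)$. ∎

**Proof of Proposition 6.4.** Let $T=k$, $n=k(k-1)/2$ and $m=k-2$. Identify $\mathbb R^n$ with the skew-symmetric $k\times k$ matrices under the Frobenius norm. Define $X$ by $S\mapsto Sg$, with $g\sim N(0,I_k)$. Then
$$
\mathbb EM=I,\qquad h\le\sqrt3,\qquad XX^\top=\tfrac12(|g|^2I-gg^\top).
$$
Thus $M$ is $|g|^2/2$ times a projection that depends only on $g/|g|$, and this projection has mean $(2/k)I$.

It follows that $\mathcal F(\frac k4I)$ is a scalar matrix tending to $\frac13I$. So $G_m\succeq\frac k4I$ for large $k$, which gives $H\le4\sqrt3$. Also $\mathcal F^{\rm g}(sI)=\frac s{s+(k-1)/2}I$, so $G^{\rm g}_\mu\succ0$ for all $\mu>(k-1)/2$.

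On the other hand, there are always two linearly independent vectors $a,a'$ orthogonal to $g_1,\dots,g_{k-2}$. The nonzero matrix $aa'^\top-a'a^\top$ lies in the kernel of every $X_i$, so $\hat G$ is singular. ∎
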